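# Optimal rates for mean-adjusted conditional density estimation with covariate measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of a conditional density when the covariate is observed with additive error. The two-step estimator of Huang and Zhou (2020) adjusts for the regression on the contaminated covariate. We propose an estimator that adjusts for the regression on the true covariate, inside the deconvolution. Suppose the residual density has smoothness $\alpha$ in the covariate and $\beta\ge2$ in the residual, the mean function has smoothness $\gamma\ge 1$, and the error is ordinary smooth of order $b$. We prove that the minimax rate is $n^{-1/A}$, where
$$A=2+\max\Big\{\frac1\alpha+\frac1\beta+\frac{2b}{\min(\alpha,\beta)},\ \frac{2b+1}{\gamma}\Big\}.$$
The new estimator attains this rate with no smoothness of the covariate density. It improves on the one-step rate by a power of $n$ exactly when $\alpha>\min(\beta,\gamma)$. We also establish its asymptotic normality and find the minimax rate for super smooth errors. An example shows that the earlier estimators are slower for kernels of any order, and that the variance order stated for the earlier two-step estimator can fail.

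**MSC:** Primary 62G08; secondary 62G20.

**Keywords:** Asymptotic normality, deconvoluting kernel, local polynomial, minimax rate, residual density.

## 1. Introduction

Let $p(y|x)$ be the density of a response $Y$ given a covariate $X=x$. Kernel estimation of $p(y|x)$ goes back to Rosenblatt (1969). Often much of its dependence on $x$ is carried by the mean $m(x)=E(Y|X=x)$. Hyndman et al. (1996) and Hansen (2004) exploited this by first estimating $m$ and then smoothing the residuals. Their two-step estimator targets $g(e|x)=p\{m(x)+e\,|\,x\}$, the conditional density of $e=Y-m(X)$, which may vary far more slowly in $x$ than $p(y|x)$ does.

Suppose now that we observe only independent copies $(W_j,Y_j)$, $j=1,\ldots,n$, of $(W,Y)$, where
$$W=X+U. \tag{1.1}$$
The error $U$ is independent of $(X,Y)$, has a known density $f_U$, and satisfies $E|U|<\infty$. We write $\phi$ for Fourier transforms and characteristic functions, and $p^*$ for the joint density of $(W,Y)$. Huang and Zhou (2020) proposed the two-step estimator
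$$\hat p_4(y|x)=\frac{1}{2\pi\hat f_X(x)}\int e^{-itx}\frac{\phi_{\tilde p(\cdot,y)}(t)}{\phi_U(t)}\,dt,$$
$$\tilde p(w,y)=\frac1{nh_1h_2}\sum_{j=1}^nK_1\Big(\frac{W_j-w}{h_1}\Big)K_2\Big\{\frac{Y_j-\hat m^*(W_j)-y+\hat m^*(w)}{h_2}\Big\}.$$
Here $\hat m^*$ estimates $m^*(w)=E(Y|W=w)$, and $\hat f_X$ is the deconvoluting density estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990). Their one-step estimator $\hat p_3$ is the case $\hat m^*\equiv0$.

For ordinary smooth errors of order $b$, their Theorems 3.1 and 3.2 give both estimators a bias of order $h_1^2+h_2^2$ and a stochastic error $O_p\{(nh_1^{1+2b}h_2)^{-1/2}\}$. Balancing the two yields $n^{-2/(6+2b)}$. Because $m^*\neq m$, the bias of $\hat p_4$ retains an $h_1^2$ term even in a homoscedastic linear model. Those authors give no lower bound and leave asymptotic normality open.

Related rates are known in neighbouring problems. Fan (1991) and Fan and Truong (1993) treat density deconvolution and errors-in-variables regression. Comte and Lacour (2013) obtain pointwise rates for deconvolving densities whose smoothness differs between the coordinate axes. Zhou and Huang (2016) apply the local polynomial method of Delaigle et al. (2009) to $p(y|x)$, without mean adjustment. Residual densities are studied by Efromovich (2005) when $X$ is observed, and by Koul et al. (2018) under (1.1) when $m$ is linear. We know of no result that determines how much a nonparametric mean adjustment can gain under (1.1).

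This article determines the gain. For instance, let $e$ be independent of $X$, and let $g$ and $m$ have two derivatives. The optimal rate is then $n^{-2/(5+2b)}$, against $n^{-2/(6+2b)}$ above.

Section 2 constructs the estimator. Section 3 gives its properties, the matching lower bounds, and a comparison with $\hat p_3$ and $\hat p_4$. Section 4 specifies bandwidths, and Section 5 discusses what remains open. Proofs are in the appendices.

## 2. Proposed estimator

### 2.1. The rationale

Fix the point of estimation $(x,y)$ and put $e_0=y-m(x)$. Along the curve $z=y+m(v)-m(x)$, the density $p(z|v)$ equals $g(e_0|v)$. Smoothing along this curve therefore uses only the smoothness of $g$ in $v$.

The residuals $Y_j-m(X_j)$ are unobserved even when $m$ is known, but smooth functions of $(X_j,Y_j)$ have unbiased substitutes. For a function $G(v,z)$, put $\phi_G(t,z)=\int e^{itv}G(v,z)\,dv$ and
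$$\mathscr DG(w,z)=\frac1{2\pi}\int e^{-itw}\frac{\phi_G(t,z)}{\phi_U(-t)}\,dt.$$
When this integral converges absolutely, Fourier inversion gives
$$E\{\mathscr DG(W,Y)\,|\,X,Y\}=G(X,Y). \tag{2.1}$$
This is the familiar unbiased score device (Stefanski, 1989; Butucea and Taupin, 2008). We apply it to a kernel that follows an estimate of the curve.

The variance of $\mathscr DG$ is governed by the derivatives of $G$ in $v$. A band of height $h_2$ around a sloping curve has horizontal width of order $h_2$, so the scale that matters is
$$h=\min(h_1,h_2).$$
Roughness of the estimated curve also adds variance, so we regularize that estimate.

### 2.2. A two-step estimator based on the latent mean

Let $\mathbf q(u)=(1,u,\ldots,u^\ell)^{\rm T}$. Take a centre $v_0$, a bandwidth $\eta$ and a working response $R(v,z)$. With $u=(v-v_0)/\eta$, let $\hat{\mathbf S}$ and $\hat{\mathbf T}$ be the sample averages, evaluated at the $(W_j,Y_j)$, of
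$$\mathscr D\{\eta^{-1}K_1(u)\mathbf q(u)\mathbf q(u)^{\rm T}\}\quad\text{and}\quad\mathscr D\{\eta^{-1}K_1(u)\mathbf q(u)R(v,z)\}.$$
Define ${\rm LP}(R;v_0,\eta,\ell)$ as the first entry of $\hat{\mathbf S}^{-1}\hat{\mathbf T}$ if $\lambda_{\min}(\hat{\mathbf S})\ge\kappa/2$, and as zero otherwise. Here $\kappa=M^{-1}\lambda_{\min}(\int_{-1}^1K_1\mathbf q\mathbf q^{\rm T})$. The constant $M$, the indices $\alpha,\beta,\gamma$ and the Hölder balls $\mathcal H^\gamma$ are specified in Section 3.1. This is the fit of Delaigle et al. (2009), except that $R$ may depend on the latent covariate.

Split the sample into parts of sizes $n_1$ and $n_2$. Let $h_1,h_2\le1/3$ and $h_3\le h$, and put $J_k=[x-kh_1,x+kh_1]$.

*Step 1.* From the first part, compute $\hat m(v)={\rm LP}(R;v,h_3,\lceil\gamma\rceil-1)$ with $R=z$, for $v\in J_2$. Let $\check m$ be the $L^2(J_2)$ projection of $\hat m$ onto the closed convex set $\mathcal H^\gamma(J_2)$. For $v\in J_1$, set
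$$\zeta(v)=y-\hat m(x)+\int K_3(t)\,\check m(v-h_3t)\,dt .$$

*Step 2.* From the second part, compute
$$\hat p_5(y|x)={\rm LP}(R;x,h_1,\ell_1),\qquad R(v,z)=\frac1{h_2}K_2\Big\{\frac{z-\zeta(v)}{h_2}\Big\}. \tag{2.2}$$
The degree is $\ell_1=\lceil\alpha\rceil-1$, or $\ell_1=0$ if $\alpha=\infty$.

## 3. Asymptotic properties

### 3.1. Preamble

We distinguish the two usual types of error (Fan, 1991).

**Definition 3.1.** $U$ is ordinary smooth of order $b>0$ if $\phi_U$ has no zeros and, as $t\to\infty$, $t^b|\phi_U(t)|\to c\in(0,\infty)$ and $t^{b+1}|\phi_U'(t)|$ stays bounded.

**Definition 3.2.** $U$ is super smooth of order $b>0$ if $C^{-1}e^{-d|t|^b}\le|\phi_U(t)|\le Ce^{-d'|t|^b}$ for all $t$ and some positive $C,d,d'$.

The error conditions of Huang and Zhou (2020) imply these. Under Definition 3.1, $|\phi_U(t)|\asymp(1+|t|)^{-b}$ and $|\phi'_U(t)|\le C(1+|t|)^{-b-1}$.

For an interval $J$ and $a>0$, let $\mathcal H^a(J)$ consist of the functions whose derivatives of orders $0,\ldots,\lceil a\rceil-1$ are bounded by $M$, the last being Hölder continuous with exponent $a-\lceil a\rceil+1$ and constant $M$. Let $I=[x-1,x+1]$. Throughout,
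$$0<\alpha\le\infty,\qquad 2\le\beta<\infty,\qquad 1\le\gamma<\infty .$$
The class $\mathcal P=\mathcal P(\alpha,\beta,\gamma,M)$ contains the laws of $(X,Y)$ that satisfy the following.

**Conditions P:**

- (P1) $f_X(v)$, $p(z|v)$ and $f_X(v)E(Y^2|X=v)$ are at most $M$ everywhere, and $f_X\ge1/M$ on $I$.
- (P2) $m\in\mathcal H^\gamma(I)$.
- (P3) $g(\cdot|v)\in\mathcal H^\beta(\mathbb R)$ for every $v\in I$, and $g(e|\cdot)\in\mathcal H^\alpha(I)$ for every $e$. For $\alpha=\infty$, the second requirement means that $g(\cdot|v)$ is the same for all $v\in I$.

The density $f_X$ need not be continuous. Unless stated otherwise, the kernels satisfy the next conditions.

**Conditions K:**

- (K1) $K_1,K_2,K_3$ are even, infinitely differentiable, supported in $[-1,1]$, and integrate to one.
- (K2) $K_1\ge0$. The moments of $K_2$ of orders $1,\ldots,\lceil\beta\rceil-1$ vanish, as do those of $K_3$ of orders $1,\ldots,\lceil\gamma\rceil-1$.

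Define the minimax risk, with the infimum taken over all estimators, by
$$\mathcal R_n=\inf_{\hat p}\sup_{\mathcal P}\big[E\{\hat p-p(y|x)\}^2\big]^{1/2}.$$
In lower bounds, $M$ is assumed to exceed a constant depending on $\alpha,\beta,\gamma$ and $y$. The letters $C$ and $c_0$ denote positive constants that do not depend on $n$, the bandwidths, or the law in $\mathcal P$.

### 3.2. Optimal rates

Put $A=\max(A_1,A_2)$, where $1/\infty=0$ and
$$A_1=2+\frac1\alpha+\frac1\beta+\frac{2b}{\min(\alpha,\beta)},\qquad A_2=2+\frac{2b+1}\gamma .$$
Our main result is proved in Appendices A and B.

**Theorem 3.1.** *Let $U$ be ordinary smooth of order $b$, and let $n_1=\lfloor n/2\rfloor$.*

*(i) If $h_3\le h$ and $h_3^\gamma\le h_2^2$, then*
$$\sup_{\mathcal P}E\{\hat p_5(y|x)-p(y|x)\}^2\le C\Big(h_1^{2\alpha}+h_2^{2\beta}+h_3^{2\gamma}+\frac1{nh_1h_2h^{2b}}+\frac1{nh_3^{1+2b}}\Big). \tag{3.1}$$
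*With the bandwidths (4.1), the right side is at most $Cn^{-2/A}$.*

*(ii) For all large $n$, $\mathcal R_n\ge c_0n^{-1/A}$, even if $f_X$ is known. Hence $\mathcal R_n\asymp n^{-1/A}$.*

The exponent $A_2$ is that of estimating $m(x)$. The exponent $A_1$ reflects the tilt of the curve. Treating $(W,e)$ as observed would suggest the term $2b/\alpha$ in $A_1$. The proof shows that the larger term $2b/\min(\alpha,\beta)$ is unavoidable even when $m$ is known.

A one-step method can use only the smoothness $s=\min(\alpha,\beta,\gamma)$ that $p(y|v)$ inherits in $v$. The anisotropic deconvolution exponent for smoothness $(s,\beta)$, with error in the first coordinate, is
$$A_0=2+\frac{1+2b}{s}+\frac1\beta$$
(Comte and Lacour, 2013). If $\alpha\le\min(\beta,\gamma)$, then $A=A_0$. Otherwise both $A_1$ and $A_2$ are strictly smaller than $A_0$.

For super smooth errors, Appendix C shows that mean adjustment brings no gain in order.

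**Theorem 3.2.** *If $U$ is super smooth of order $b$, then $\mathcal R_n\asymp(\log n)^{-s/b}$ with $s=\min(\alpha,\beta,\gamma)$. A one-step local polynomial estimator attains this rate.*

### 3.3. Dominating bias and limit distribution

We next take second-order kernels $K_1,K_2$ and a local linear fit in Step 2. Write $\mu_{2,k}=\int t^2K_k(t)\,dt$, and let subscripts on $g$ denote partial derivatives.

**Theorem 3.3.** *Let $U$ be ordinary smooth of order $b$. Fix a law in $\mathcal P(2,2,\gamma,M)$ with $\gamma>2$. Suppose that $g$ is twice continuously differentiable near $(e_0,x)$, $f_X$ is continuous at $x$, and $p^*$ is continuous at $(x,y)$. Take $h_3=h$ and put $\sigma_n=(n_2h_1h_2h^{2b})^{-1/2}$. Assume that $h_1,h_2\to0$, that $h/h_k\to a_k$ for $k=1,2$, and that*
$$\sigma_n=O(h_1+h_2),\qquad n_2h^2\to\infty,\qquad n_2(h_1+h_2)/n_1\to0 .$$
*Then*
$$\hat p_5(y|x)-p(y|x)={\rm DB}_5+o_p(h_1^2+h_2^2)+\sigma_nZ_n,\qquad Z_n\xrightarrow{d}N(0,V), \tag{3.2}$$
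*where*
$${\rm DB}_5=\tfrac12\{g_{vv}(e_0|x)\mu_{2,1}h_1^2+g_{ee}(e_0|x)\mu_{2,2}h_2^2\},$$
$$V=\frac{p^*(x,y)}{4\pi^2c^2f_X^2(x)}\iint|a_1t_1+a_2m'(x)t_2|^{2b}\,|\phi_{K_1}(t_1)\phi_{K_2}(t_2)|^2\,dt_1dt_2 .$$
*If $g(\cdot|v)$ is free of $v\in I$, the remainder in (3.2) is $o_p(h_2^2)$.*

The proof is in Appendix D. The bias ${\rm DB}_5$ is Hansen's (2004) error-free two-step bias without its design term, which involves $f_X'/f_X$. It contains neither $m^*$ nor any derivative of $m$. In a homoscedastic model it has no $h_1^2$ term, however curved $m$ is.

### 3.4. Comparison with the existing estimators

Let $U$ be Laplace with $\phi_U(t)=(1+t^2)^{-1}$, so that $b=2$. Let $X$ be a sum of nine independent copies of $U$. Let $Y=X+e$, where $e$ is independent of $X$ and has mean zero, variance at most $M$, and a density in $\mathcal H^\beta(\mathbb R)$. Call this family $\mathcal Q$, with $M$ sufficiently large.

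By exchangeability, $m^*(w)=0.9w$. We supply $\hat p_4$ with this true $m^*$ and take $(x,y)=(0,0)$. In $\hat p_3$ and $\hat p_4$, the kernels may be any even functions that integrate to one and are bounded and integrable together with their first four derivatives.

**Proposition 3.1.** *(i) Let $h_1=n^{-1/20}$ and $h_2=n^{-1/4}$. There is a law in $\mathcal Q$, with an infinitely smooth residual density, under which $|\hat p_4(0|0)|\to\infty$ in probability.*

*(ii) Let $h_1,h_2\to0$ and $nh_1^5h_2\to\infty$. For $k=3,4$ and some $c_0>0$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal Q}P\{|\hat p_k(0|0)-p(0|0)|\ge c_0n^{-\beta/(2\beta+6)}\}\ge0.15 .$$

The proof is in Appendix E. Since $\mathcal Q\subset\mathcal P(\infty,\beta,\beta,M')$ for some $M'$, the estimator $\hat p_5$ converges at rate $n^{-\beta/(2\beta+5)}$ uniformly over $\mathcal Q$. By (ii), kernels of higher order cannot close this gap.

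The bandwidths in (i) satisfy $nh_1^{5}h_2(h_1^2+h_2^2)^2\to\infty$. This is the condition on $(h_1,h_2)$ under which Theorem 3.2 of Huang and Zhou (2020) asserts consistency. Their proof infers that two estimators with variances of equal order keep that property after deconvolution. The inference can fail when $h_2/h_1\to0$, because a tilted kernel then oscillates on the scale $h_2$. Our example concerns known $m^*$, and their argument treats the estimation of $m^*$ as negligible.

## 4. Bandwidth selection

With $r_n=n^{-1/A}$, take
$$h_1=r_n^{1/\alpha}/3,\qquad h_2=r_n^{1/\beta}/3,\qquad h_3=\min(h_1,\,h_2,\,h_2^{\beta/\gamma}). \tag{4.1}$$
Then $h_3^\gamma\le h_2^\beta\le h_2^2$, and the first three terms of (3.1) are at most $r_n^2$. The fourth is at most $Cr_n^{2+A-A_1}\le Cr_n^2$. If $h_3=h$, the fifth term is bounded by the fourth. Otherwise it is at most $Cr_n^{2+A-A_2}\le Cr_n^2$. This verifies the last sentence of Theorem 3.1(i).

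When $\alpha=\infty$, the bandwidth $h_1$ stays fixed. The conditions of Theorem 3.3 hold, for example, with $h_1=h_2\asymp n^{-1/(6+2b)}$ and $n_1=\lceil n/\log n\rceil$. In that case $n_2/n\to1$, so splitting the sample does not affect the limiting variance.

## 5. Discussion

Under ordinary smooth error, mean adjustment improves the rate whenever the residual density is smoother in the covariate than $\min(\beta,\gamma)$. It reduces the cost of localizing in $x$ from $1/s$ to $1/\alpha$. The cost of deconvolution is still tied to the smaller bandwidth. Under super smooth error, that cost alone sets the rate.

Our results assume that the error law, the smoothness indices and $M$ are known. We have not studied data-driven bandwidths, finite sample performance, or the cases $\beta<2$ and $\gamma<1$. The limit law of $\hat p_4$ with an estimated $m^*$ also remains open.

## Appendix A: Proof of Theorem 3.1(i)

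### A.1. Local polynomial fits

Put $Q(v)=E\{R(v,Y)|X=v\}$. By (2.1), the expectations of $\hat{\mathbf S}$ and $\hat{\mathbf T}$ are
$$\mathbf S=\int K_1\mathbf q\mathbf q^{\rm T}f_X(v_0+\eta u)\,du,\qquad \mathbf T=\int K_1\mathbf q\,(Qf_X)(v_0+\eta u)\,du .$$
If $[v_0-\eta,v_0+\eta]\subset I$, then $\lambda_{\min}(\mathbf S)\ge\kappa$. Let $\boldsymbol\theta$ be a vector with $\|\boldsymbol\theta\|\le C$ and first entry $\theta_0$. When $\lambda_{\min}(\hat{\mathbf S})\ge\kappa/2$,
$$\hat{\mathbf S}^{-1}\hat{\mathbf T}-\boldsymbol\theta=\hat{\mathbf S}^{-1}\{(\hat{\mathbf T}-\mathbf T)+(\mathbf T-\mathbf S\boldsymbol\theta)+(\mathbf S-\hat{\mathbf S})\boldsymbol\theta\}. \tag{A.1}$$
Otherwise ${\rm LP}=0$ and $\|\hat{\mathbf S}-\mathbf S\|>\kappa/2$. In both cases,
$$|{\rm LP}-\theta_0|\le C\Big\{\|\hat{\mathbf T}-\mathbf T\|+\|\hat{\mathbf S}-\mathbf S\|+\int K_1\|\mathbf q\|\,|Q(v_0+\eta u)-\boldsymbol\theta^{\rm T}\mathbf q(u)|\,du\Big\}. \tag{A.2}$$

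Condition (P1) gives $f_W\le M$, $p^*\le M^2$ and $\int z^2p^*(w,z)\,dz\le M$. For $H(v)=\eta^{-1}u^jK_1(u)$, Plancherel's identity then yields
$$E[(1+Y^2)\{\mathscr DH(W)\}^2]\le C\int(1+|t|)^{2b}|\phi_H(t)|^2dt\le C\eta^{-1-2b}. \tag{A.3}$$

### A.2. The estimated curve

Let $v_0\in J_2$. Apply (A.2) with $\boldsymbol\theta$ the scaled Taylor coefficients of $m$ at $v_0$. By (A.3),
$$E\{\hat m(v_0)-m(v_0)\}^2\le C\rho_n^2,\qquad \rho_n^2=h_3^{2\gamma}+(n_1h_3^{1+2b})^{-1}.$$
Projection does not increase the $L^2(J_2)$ distance to $m$. Convolution with the rescaled $K_3$ has operator norm at most $\|K_3\|_1$, and it changes $m$ by $O(h_3^\gamma)$. Therefore $\Delta(v)=\zeta(v)-m(v)-e_0$ satisfies
$$E\bar\Delta^2\le C\rho_n^2,\qquad\text{where }\ \bar\Delta^2=h_1^{-1}\int_{J_1}\Delta^2 . \tag{A.4}$$

Moreover, for every sample and every $j\ge1$,
$$\sup_{J_1}|\zeta^{(j)}|\le C_j(1+h_3^{\gamma-j}). \tag{A.5}$$
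For $j<\gamma$, put all derivatives on $\check m$. For $j\ge\gamma$, put $\lceil\gamma\rceil-1$ derivatives on $\check m$ and the rest on $K_3$. The differentiated kernel integrates to zero, so the Hölder condition gives the bound $Ch_3^{\gamma-j}$.

### A.3. Bias and variance of the second step

Condition on the first subsample. For $v\in J_1$,
$$Q(v)=\int K_2(t)\,g\{e_0+\Delta(v)+h_2t\,|\,v\}\,dt=g(e_0|v)+O\{|\Delta(v)|+h_2^\beta\}. \tag{A.6}$$
Let $\boldsymbol\theta$ hold the scaled Taylor coefficients of $g(e_0|\cdot)$ at $x$, so that $\theta_0=p(y|x)$. The integral in (A.2) is then at most $C(h_1^\alpha+h_2^\beta+\bar\Delta)$.

The entries of $\hat{\mathbf T}$ are averages of $\mathscr DG_j(W,Y)$, where
$$G_j(v,z)=\frac{u^jK_1(u)}{h_1h_2}K_2\Big\{\frac{z-\zeta(v)}{h_2}\Big\},\qquad u=\frac{v-x}{h_1}.$$
Put $\Gamma_k=1+(h_3^\gamma/h_2)(h/h_3)^k$. By (A.5), $h^k|\zeta^{(k)}|/h_2\le C_k\Gamma_k$ for $k\ge1$. Since $h_3^\gamma/h_2\le1\le h/h_3$, the $\Gamma_k$ are nondecreasing and $\Gamma_k\Gamma_l\le3\Gamma_{k+l}$. The chain and product rules now give
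$$|\partial_v^kG_j|\le C_k(h_1h_2)^{-1}h^{-k}\Gamma_k . \tag{A.7}$$

The support of $G_j$ has area at most $4h_1h_2$. Take $k=\lceil b\rceil$, and interpolate between orders $0$ and $k$ using Plancherel's identity and Hölder's inequality. This gives
$$E\{\mathscr DG_j(W,Y)\}^2\le C\iint(1+|t|)^{2b}|\phi_{G_j}|^2\,dt\,dz\le C\,\frac{\Gamma_k^{2b/k}}{h_1h_2h^{2b}} .$$

If $b\le1$, then $k=1$ and $\Gamma_1\le2$, because $\gamma\ge1$. If $b>1$, then $2b/k\ge1$. Since $h_3^\gamma/h_2\le h_2$, it follows that $\Gamma_k^{2b/k}\le C\{1+h_2(h/h_3)^{2b}\}$. In either case, using $h_3\le h_1$,
$$E\|\hat{\mathbf T}-\mathbf T\|^2\le\frac C{n_2}\Big(\frac1{h_1h_2h^{2b}}+\frac1{h_3^{1+2b}}\Big). \tag{A.8}$$

Finally, (A.3) gives $E\|\hat{\mathbf S}-\mathbf S\|^2\le C/(n_2h_1^{1+2b})$, which is of no larger order than the first term in (A.8). Square (A.2), take expectations and use (A.4). This proves (3.1). ∎

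## Appendix B: Proof of Theorem 3.1(ii)

A translation reduces the problem to $(x,y)=(0,0)$. We use the two-point bound (Tsybakov, 2009, Section 2.2 and Theorem 2.2). Suppose that two laws of $(W,Y)$ have $\chi^2$ divergence $O(1/n)$, or that their $n$-fold products have total variation distance at most $1/2$. Then $\mathcal R_n$ is at least a constant times the difference between their values of $p(0|0)$.

### B.1. A cancellation lemma

Let $k=\lceil b\rceil+1$. Define the Prouhet–Thue–Morse signs $\tau_l=\pm1$ (see Allouche and Shallit, 1999) by
$$\Pi(t)=\prod_{j=0}^{k-1}(1-e^{i2^jt})=\sum_{l=0}^{2^k-1}\tau_le^{ilt}.$$
In particular, $\tau_0=1$.

**Lemma B.1.** *Let $D_0\in L^2$ be supported in $[-3,3]$, let $0<\eta\le1$, and put $D(v)=\sum_l\tau_lD_0(v-l\eta)$. Then*
$$\int(1+w^2)(D*f_U)^2(w)\,dw\le C\eta^{2b}\int D_0^2 .$$

*Proof.* We have $|\Pi(t)|+|\Pi'(t)|\le C\min(1,|t|)^{k-1}\le C|t|^b$. Hence $\Pi(\eta t)\phi_U(t)$ and its derivative are bounded by $C\eta^b$. The Fourier transform of $D*f_U$ is this function times $\phi_{D_0}$. Also $\|\phi_{D_0}'\|_2\le3\|\phi_{D_0}\|_2$. Plancherel's identity completes the proof. ∎

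Take $f_X(v)\propto\min(1,16/v^2)$. Restricting the convolution with $f_U$ to a bounded set of probability at least $1/2$ shows that $f_W(w)\ge c_0/(1+w^2)$.

Let $g_0$ be the standard logistic density, for which $|g_0'|\le g_0$. If $p_-(z|v)=g_0\{z-m_-(v)\}$ with $|m_-|\le4$, then $p^*_-(w,z)\ge c_0g_0(z)/(1+w^2)$. Suppose further that
$$p_+(z|v)-p_-(z|v)=\sum_l\tau_lD_0(v-l\eta,z),$$
that this difference vanishes for $|v|>4$, and that $D_0$ vanishes for $|v|>3$. As $f_X$ is constant on $[-4,4]$, Lemma B.1 applied for each $z$ gives
$$\chi^2(p_+^*,p_-^*)\le C\eta^{2b}\iint\frac{D_0^2(v,z)}{g_0(z)}\,dv\,dz . \tag{B.1}$$

Below, $\Psi$ is a smooth function with values in $[0,1]$ that equals one on $[-2,2]$ and vanishes outside $(-3,3)$. The number $\epsilon$ is small enough that $2^k\eta\le1$.

### B.2. Perturbing the residual density

Let $h_1=\epsilon^{1/\alpha}$, $h_2=\epsilon^{1/\beta}$ and $\eta=3\min(h_1,h_2)$. Choose a smooth even $\Psi_2$ that vanishes outside $(-3,3)$, with $\Psi_2(0)=1$ and $\int\Psi_2=0$. Take
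$$m_-(v)=\max\{-4,\min(v,4)\},\qquad D_0(v,z)=\epsilon\,\Psi(v/h_1)\,\Psi_2\{(z-v)/h_2\}.$$

The perturbation is $O(\epsilon)$ and is supported where $|v|\le4$ and $|z-v|\le4$. Its zeroth and first moments in $z$ vanish. For small $\epsilon$, therefore, $p_+$ is a conditional density with mean $m_-$. For $v\in I$, its residual density is
$$g_+(e|v)=g_0(e)+\epsilon\sum_l\tau_l\,\Psi\Big(\frac{v-l\eta}{h_1}\Big)\Psi_2\Big(\frac{e+l\eta}{h_2}\Big).$$
The choices of $h_1$ and $h_2$ give (P3). When $\alpha=\infty$, we have $h_1=1$, and each factor $\Psi$ equals one on $I$. Conditions (P1) and (P2) are immediate.

At $(v,e)=(0,0)$, only the term $l=0$ is nonzero, so the two targets differ by $\epsilon$. By (B.1),
$$\chi^2\le C\epsilon^2h_1h_2\eta^{2b}\le C\epsilon^{A_1}.$$
Taking $\epsilon=n^{-1/A_1}$ gives $\mathcal R_n\ge c_0n^{-1/A_1}$.

### B.3. Perturbing the mean

Here the residual density is kept fixed. A single bump in $m$ would leave a term of order $\epsilon^2$ with nonzero integral in $v$, which deconvolution does not hide. The signs $\tau_l$ cancel such terms at every order.

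Let $\delta=\epsilon^{1/\gamma}$ and $\eta=6\delta$, and put
$$m_\pm(v)=1+\epsilon\sum_{l:\,\tau_l=\pm1}\Psi\Big(\frac{v-l\eta}\delta\Big),\qquad p_\pm(z|v)=g_0\{z-m_\pm(v)\}.$$
Both laws lie in $\mathcal P$. The bumps are nonzero on disjoint sets, so $p_+-p_-$ has the required form with
$$D_0(v,z)=g_0\{z-1-\epsilon\Psi(v/\delta)\}-g_0(z-1).$$
We have $|D_0|\le C\epsilon g_0(z)1\{|v|\le3\delta\}$, so (B.1) gives $\chi^2\le C\epsilon^2\delta^{1+2b}=C\epsilon^{A_2}$. The targets differ by $|g_0(-1-\epsilon)-g_0(-1)|\ge c_0\epsilon$. Taking $\epsilon=n^{-1/A_2}$ completes the proof. ∎

## Appendix C: Proof of Theorem 3.2

Let $K_0$ be an even Schwartz probability density that is positive on $[-1,1]$ and has $\phi_{K_0}$ supported in $[-1,1]$. One example is the normalized square of the Fourier transform of an even, nonnegative, smooth bump supported in $(-1/2,1/2)$.

### C.1. Upper bound

Use ${\rm LP}(R;x,\eta,\ell)$ on the whole sample, with
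$$K_1=K_0,\quad R(v,z)=\eta^{-1}K_2\{(z-y)/\eta\},\quad \eta=(4d/\log n)^{1/b},\quad \ell=\lceil\beta\rceil\lceil\gamma\rceil .$$
Each $u^jK_0(u)$ has Fourier transform supported in $[-1,1]$. As in (A.3), the two stochastic terms in (A.2) have second moments at most $Cn^{-1}\eta^{-3}e^{2d\eta^{-b}}=Cn^{-1/2}\eta^{-3}$.

Put $F(v)=p(y|v)$. We claim that for every $r>0$ there is a polynomial $P_r$ of degree at most $\ell$ with $|F-P_r|\le Cr^s$ on $[x-r,x+r]$. For $r>1$, take $P_r=0$.

For $r\le1$, let $m_0$ be the Taylor polynomial of $m$ at $x$ of degree $\lceil\gamma\rceil-1$. Then $F(v)=g\{y-m_0(v)|v\}+O(r^\gamma)$. Interpolate $g$ on the rectangle $|v-x|\le r$, $|e-e_0|\le Cr$, using $\lceil\beta\rceil$ equally spaced nodes in each variable. The two one-dimensional interpolation operators $\mathcal I_v,\mathcal I_e$ are bounded in supremum norm. Hence
$$\|g-\mathcal I_v\mathcal I_eg\|_\infty\le\|g-\mathcal I_vg\|_\infty+C\|g-\mathcal I_eg\|_\infty\le Cr^{\min(\alpha,\beta)}.$$
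Substituting $e=y-m_0(v)$ in the interpolant proves the claim.

The polynomial $P_{2r}-P_r$ is $O(r^s)$ on $[x-r,x+r]$, so it is $O\{r^s(1+|v-x|/r)^\ell\}$ everywhere. Sum over $r=\eta,2\eta,4\eta,\ldots$ until $r\ge|v-x|$. This gives
$$|F(x+\eta u)-P_\eta(x+\eta u)|\le C\eta^s(1+|u|)^{s+\ell}\quad\text{for all }u.$$
Also $|Q-F|\le C\eta^\beta$ on $I$, and $|Q-F|\le C\le C|\eta u|^\beta$ off $I$.

Apply (A.2) with $\boldsymbol\theta$ the coefficients of $u\mapsto P_\eta(x+\eta u)$. These are bounded because that polynomial is bounded on $[-1,1]$. Since $|\theta_0-p(y|x)|\le C\eta^s$ and $K_0$ has all moments, the risk is $O(\eta^s)$.

### C.2. Lower bound

Take $(x,y)=(0,0)$, $f_X=K_0$, $\omega=(B\log n)^{1/b}$ and $\epsilon=\omega^{-s}$. Choose $z_0$ with $K_0'(z_0)\ne0$, and use one applicable line of
$$p_\pm(z|v)=\begin{cases}K_0(z)\{1\pm\epsilon\cos(\omega v)\cos(2z)\},&s=\alpha,\\ K_0(z-v)[1\pm\epsilon\cos\{\omega(z-v)\}],&s=\beta,\\ K_0\{z-z_0\mp\epsilon\cos(\omega v)\},&s=\gamma.\end{cases}$$
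By the support of $\phi_{K_0}$ and symmetry, these are conditional densities with means $0$, $v$ and $z_0\pm\epsilon\cos(\omega v)$, respectively. They lie in $\mathcal P$, and the targets differ by at least $c_0\epsilon$.

In each case, $D=f_X(p_+-p_-)$ has $\|D\|_2\le C$ and $\phi_D(t,z)=0$ for $|t|<\omega-2$. In the third case this holds because $p_+-p_-$ changes sign under $v\mapsto v+\pi/\omega$, so its Fourier series contains only odd multiples of $\omega$. For large $B$, it follows that
$$\|p_+^*-p_-^*\|_2\le Ce^{-d'(\omega-2)^b}\le Cn^{-4}.$$

Apply the Cauchy–Schwarz inequality on $[-n^2,n^2]^2$ and Markov's inequality outside it. This gives $\|p_+^*-p_-^*\|_1\le Cn^{-2}$. The total variation distance between the $n$-fold products tends to zero, so $\mathcal R_n\ge c_0\epsilon$. ∎

## Appendix D: Proof of Theorem 3.3

### D.1. Reduction to a single average

By (A.4) and the assumptions, $\bar\Delta=o_p(h^2)+o_p(\sigma_n)$. By (A.5), $\Delta'$ and $\Delta''$ are bounded by a constant. Compare $\Delta$ with its linear Taylor polynomial, and use equivalence of norms on linear functions. On $J_1$, this gives $|\Delta|\le C(\bar\Delta+h_1)$ and $|\Delta'|\le C(\bar\Delta/h_1+h_1)$. Since $h/(h_1h_2)=1/\max(h_1,h_2)$, we obtain
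$$\sup_{J_1}|\zeta-y|\to0,\qquad\frac h{h_2}\sup_{J_1}|\zeta'-m'(x)|\to0 \tag{D.1}$$
in probability.

Expanding the integral in (A.6) gives, uniformly in $|u|\le1$,
$$Q(x+h_1u)=\boldsymbol\theta^{\rm T}\mathbf q(u)+\tfrac12\{g_{vv}h_1^2u^2+g_{ee}\mu_{2,2}h_2^2\}+o(h_1^2+h_2^2)+O\{|\Delta(x+h_1u)|\}.$$
If $g$ is free of $v$, the small-order term is $o(h_2^2)$.

We have $\mathbf S\to f_X(x)\,{\rm diag}(1,\mu_{2,1})$. By (A.3), $\hat{\mathbf S}-\mathbf S=o_p(\sigma_n)$. By (A.8), $\hat{\mathbf T}-\mathbf T=O_p(\sigma_n)$. Thus (A.1) yields the expansion in (3.2), with
$$Z_n=\frac1{n_2\sigma_nf_X(x)}\sum_j\{\mathscr DG_0(W_j,Y_j)-E(\mathscr DG_0\,|\,\zeta)\}+o_p(1),$$
where the sum runs over the second subsample.

Every subsequence has a further subsequence along which (D.1) holds almost surely. By dominated convergence of conditional characteristic functions, it suffices to treat deterministic curves $\zeta$ satisfying (A.5) and (D.1). Because $h_3=h$, (A.7) holds with $\Gamma_k\le2$ for all $k$. We may take $x=0$.

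### D.2. The limiting variance

Let $\nu_n$ be the image of the measure $(2\pi)^{-1}h_1h_2|\phi_{G_0}(t,z)|^2\,dt\,dz$ under $(t,z)\mapsto ht$. Put $\Lambda_k(a)=\int K_k(u)K_k(u+a)\,du$. Plancherel's identity and (D.1) give
$$\int e^{ia\xi}\,\nu_n(d\xi)=h_1h_2\iint G_0(v,z)G_0(v+ah,z)\,dv\,dz\to\Lambda_1(a_1a)\,\Lambda_2\{a_2m'(x)a\}.$$
By Lévy's continuity theorem, $\nu_n$ converges weakly to $\nu$, the image of $(2\pi)^{-2}|\phi_{K_1}(t_1)\phi_{K_2}(t_2)|^2dt_1dt_2$ under $a_1t_1+a_2m'(x)t_2$.

By (A.7), each moment of $\nu_n$ is bounded in $n$. Moreover, $h^{2b}|\phi_U(\xi/h)|^{-2}$ is at most $C(1+|\xi|)^{2b}$ and converges to $c^{-2}|\xi|^{2b}$ uniformly on compact sets. Hence
$$h_1h_2h^{2b}\|\mathscr DG_0\|_2^2=\int\frac{h^{2b}}{|\phi_U(\xi/h)|^2}\,\nu_n(d\xi)\to c^{-2}\int|\xi|^{2b}\,\nu(d\xi). \tag{D.2}$$

We next show that $(\mathscr DG_0)^2$ concentrates at $(x,y)$. By (D.1), it vanishes for $z$ outside a shrinking neighbourhood of $y$. Differentiate $\phi_{G_0}(t,z)/\phi_U(-t)$ in $t$, and use $vG_0=h_1G_1$ and $|\phi_U'|/|\phi_U|^2\le C(1+|t|)^{b-1}$. This gives
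$$\iint w^2(\mathscr DG_0)^2\,dw\,dz\le\frac{C}{h_1h_2}\{h_1^2h^{-2b}+h^{-2\max(b-1,0)}\}=o\Big(\frac1{h_1h_2h^{2b}}\Big).$$
Since $p^*$ is bounded, and continuous at $(x,y)$, (D.2) implies that $h_1h_2h^{2b}E(\mathscr DG_0)^2\to Vf_X^2(x)$. The mean $E\mathscr DG_0=EG_0(X,Y)$ is bounded, so the leading term of $Z_n$ has variance tending to $V$.

### D.3. Lindeberg's condition

For fixed $z$, (A.7) gives $\int|\partial_v^kG_0|^2dv\le C_kh_1^{-1}h_2^{-2}h^{-2k}$. By the Cauchy–Schwarz inequality,
$$|\mathscr DG_0|^2\le Ch^{-2b}\int(1+|ht|)^{-2}dt\int(1+|ht|)^{2b+2}|\phi_{G_0}|^2dt\le\frac{C}{h^{2b+1}h_1h_2^2}.$$
Each normalized summand therefore has square at most $C/(n_2hh_2)$, which tends to zero. The Lindeberg–Feller theorem completes the proof. ∎

## Appendix E: Proof of Proposition 3.1

Let $a=0$ for $\hat p_3$ and $a=0.9$ for $\hat p_4$. Put $u=v/h_1$, $r=(z-av)/h_2$ and $G(v,z)=K_1(u)K_2(r)/(h_1h_2)$. For Laplace errors, the numerator of either estimator is the average of
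$$\mathscr DG=G-\partial_v^2G=\frac1{h_1h_2}\{1-(h_1^{-1}\partial_u-ah_2^{-1}\partial_r)^2\}K_1(u)K_2(r).$$
Write $\hat p_k(0|0)-p(0|0)=N_n/\hat f_X(0)$, so that $N_n$ is this average minus $p(0|0)\hat f_X(0)$. The law of $\hat f_X(0)$ is the same throughout $\mathcal Q$. Its mean tends to $f_X(0)>0$, and its variance is $O\{(nh_1^5)^{-1}\}$.

First let $e$ have the density $K_0$ of Appendix C. Then $p^*$ is bounded, continuous, and positive at the origin. Put $\lambda_n=\max(1/h_1,a/h_2)$, and consider a subsequence along which $(1/h_1,a/h_2)/\lambda_n\to(b_1,b_2)$. A change of variables and dominated convergence give
$$\frac{h_1h_2}{\lambda_n^4}E(\mathscr DG)^2\to p^*(0,0)\iint\{(b_1\partial_u-b_2\partial_r)^2K_1(u)K_2(r)\}^2\,du\,dr .$$
The limit is positive, because $(b_1t_1-b_2t_2)^2\phi_{K_1}(t_1)\phi_{K_2}(t_2)$ is not identically zero.

The mean of $\mathscr DG$ is bounded, and $|\mathscr DG|\le C\lambda_n^2/(h_1h_2)$. The variance of $\hat f_X(0)$ is negligible in comparison with that of the average. Since $nh_1h_2\to\infty$, Lindeberg's condition holds, and
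$$\frac{N_n-EN_n}{s_n}\xrightarrow{d}N(0,1),\qquad s_n^2={\rm Var}(N_n)\asymp\frac{\lambda_n^4}{nh_1h_2}. \tag{E.1}$$
With $a=0.9$ and the bandwidths in (i), $s_n\asymp n^{3/20}\to\infty$. This proves (i).

For (ii), put $\bar h=\max(h_1,h_2)$, $\omega=B/\bar h$ and $\epsilon=\omega^{-\beta}$. Take the residual densities $g_\pm(e)=K_0(e)\{1\pm\epsilon\cos(\omega e)\}$, which define laws in $\mathcal Q$ for large $n$. They change $p^*$ by a factor $1+O(\epsilon)$, so (E.1) holds under both. In particular, $s_n\ge c_0(n\bar h^6)^{-1/2}$.

For a residual density $g$,
$$EG(X,Y)=\iint K_1(u)K_2(r)f_X(h_1u)\,g\{h_2r-(1-a)h_1u\}\,du\,dr .$$
Dominated convergence therefore gives
$$E_+N_n-E_-N_n=2\epsilon f_X(0)K_0(0)\big[\phi_{K_1}\{(1-a)\omega h_1\}\,\phi_{K_2}(\omega h_2)-1+o(1)\big].$$
One of the two arguments is at least $B/10$. By the Riemann–Lebesgue lemma, a large fixed $B$ makes the product at most $1/2$ in absolute value. Thus $|EN_n|\ge c_0\bar h^\beta$ for one choice of sign.

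For that choice, (E.1) shows that
$$|N_n|\ge|EN_n|+s_n\ge c_0\{\bar h^\beta+(n\bar h^6)^{-1/2}\}\ge c_0n^{-\beta/(2\beta+6)}$$
with probability at least $P\{N(0,1)\ge1\}+o(1)$. This limit exceeds $0.15$, and $\hat f_X(0)\to f_X(0)$ in probability, so (ii) follows. ∎
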